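# The fewest keys in an error-free hash for real vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neylon's simplicial hash gives each point of $\mathbb R^d$ a set of $d+1$ keys, so that nearby points always share a key and distant points never do. We determine asymptotically how far this number can be reduced. Among data-independent hashes with any finite approximation factor, the minimum is $(1+o(1))\sqrt d$. More generally, for each fixed $t\ge2$, if every $t$ nearby points must share a key, the minimum is $(1+o(1))d^{1-1/t}$. This is an asymptotically sharp Lebesgue covering theorem for $t$-point sets.

For fixed $t$ and $\gamma>0$ and large $d$, we reach $(1+\gamma)d^{1-1/t}$ keys with approximation factor $O(d)$ in $\ell_\infty$, and hence $O(d^{1+1/p})$ in $\ell_p$. The construction chooses among shifted grids using nearly perfect hypergraph matchings, and its hidden constants are very large. For pairs, we also give a simple explicit scheme with $O(\sqrt d)$ ordinary hash tables, each holding one key per point.

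## 1 Introduction

A locality-sensitive hash [7] answers near neighbor queries by storing each data point under a few keys and looking up the keys of the query. Neylon [13] showed that this can be done without error by tessellating $\mathbb R^d$ with simplices and hashing a point to the $d+1$ corners of its cell. The number of keys is both the number of table entries per point and the number of lookups per query. We ask how small it can be.

DEFINITION 1.1. *Let $t\ge2$. A $t$-wise hash with $k$ keys and factor $c$ assigns to each $x\in\mathbb R^d$ a set $h(x)$ of at most $k$ keys, so that*

1. *any $t$ points, not necessarily distinct, with pairwise distances at most $1$ have a common key;*
2. *any two points with a common key are at distance at most $c$.*

*We write $k_t(d)$ for the least $k$ that is possible with some finite $c$.*

The case $t=2$ is the guarantee of [13]. Larger $t$ ensures that every tight group of $t$ points appears together in some bucket. The same map $h$ serves data and queries, and we assume no regularity of it. By rescaling, $k_t(d)$ does not depend on the norm. Distances are in $\ell_\infty$ unless we say otherwise.

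### 1.1 Anatomy of an error-free hash

The number $d+1$ recurs in this subject. It appears in the permutation families of Feige and Krauthgamer [5], in Chan's shifted grids [2], and in secluded partitions and list replicability [16, 3]. If every small *ball* must lie in one bucket, then $d+1$ keys are necessary, by Lebesgue's covering theorem. Schemes such as [14] exclude false negatives but allow random false positives, so they do not satisfy Definition 1.1.

A hash only has to capture *pairs*, and Lebesgue's theorem does not apply to it directly. Pairs are known to be cheaper in a related planar problem: two trees suffice to approximate all distances in the plane within a constant factor [1, 10]. We know of no published hash satisfying Definition 1.1 with $o(d)$ keys.

Our other source is the theory of quorum systems. On $n$ fixed sites there are balanced, pairwise intersecting sets of size about $\sqrt n$ [11], and this is optimal [12]. Our sites will be grids, and any $d$ of them may be unusable at a given point. Moreover, nearby points can disagree about which grids are usable. The main work is to tolerate this without losing a constant factor.

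### 1.2 Our contributions

THEOREM 1.2. *Fix $t\ge2$.*

*(a) For every $d$, we have $k_t(d)\ge(d+1)^{1-1/t}$.*

*(b) For every $\gamma>0$ and all sufficiently large $d$, there is a $t$-wise hash with at most $(1+\gamma)d^{1-1/t}$ keys and factor $O_{t,\gamma}(d)$ in $\ell_\infty$.*

*In particular, $k_t(d)=(1+o(1))d^{1-1/t}$ as $d\to\infty$.*

Implementations usually keep several tables and give each point exactly one key in each. Each table is then a partition of space. For pairs, this restriction costs at most a constant factor.

THEOREM 1.3. *For every $d$, there are fewer than $16\lceil\sqrt d\,\rceil$ partitions of $\mathbb R^d$ into sets of $\ell_\infty$ diameter $O(d)$ such that any two points at distance at most $1$ lie in the same part of some partition. For any finite bound on the diameters, at least $\sqrt{d+1}$ partitions are needed.*

| hash | keys | factor in $\ell_\infty$ | factor in $\ell_2$ |
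|---|---|---|---|
| simplices [13] | $d+1$ | $O(d)$ | $O(d)$ |
| Theorem 1.3 | $<16\lceil\sqrt d\,\rceil$ | $O(d)$ | $O(d^{3/2})$ |
| Theorem 1.2(b), large $d$ | $\le(1+\gamma)\sqrt d$ | $O_\gamma(d)$ | $O_\gamma(d^{3/2})$ |
| any hash | $\ge\sqrt{d+1}$ | finite | finite |

Table 1: The case $t=2$. Our factor has the same order as Neylon's in $\ell_\infty$, but our bound is worse in $\ell_2$.

The constructions are in §2 and the lower bound is in §3. Besides standard estimates, we use Lebesgue's theorem and the edge-coloring theorem of Pippenger, Spencer and Kahn. Both are stated where they are needed.

## 2 The algorithm

We first give a rule that has the right order of keys but the wrong constant. Next we build a finite combinatorial object, a *selector*, that has the right constant. The final hash uses a selector and falls back on the first rule in exceptional cases. Throughout, $t\ge2$ is fixed, $\beta=1-1/t$, and $[n]=\{1,\dots,n\}$.

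### 2.1 The general method

**Shifted grids.** We use diagonal shifts, as in [2]. Given an integer $N$, let *grid* $g\in[N]$ be the partition of $\mathbb R^d$ into the cubes $g\vec1+N(z+[0,1)^d)$, $z\in\mathbb Z^d$. Its *clearance* at $x$ is
$$f_g(x)=\min\Big(1,\ 2\min_{i\in[d]}\mathsf{dist}(x_i,\,g+N\mathbb Z)\Big).$$
The grid is *clear* at $x$ if $f_g(x)=1$. We use three facts.

- **(G1)** At each $x$, at most $d$ grids are not clear. This holds because a coordinate is at distance less than $1/2$ from at most one integer.
- **(G2)** $|f_g(x)-f_g(y)|\le2\|x-y\|$.
- **(G3)** If $f_g(x)>2\|x-y\|$, then $x$ and $y$ lie in the same cell of $g$.

We say that $x$ *uses* $g$ if $h(x)$ contains the key ($g$, the cell of $g$ containing $x$). Points with a common key are then within distance $N$. If any $t$ points with pairwise distances at most $\rho$ share a key, rescaling gives a $t$-wise hash with factor $N/\rho$.

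**The tree rule.** Given an infinite sequence of grids $g_1,g_2,\dots$, with repetitions allowed, let $n(x)$ be the least $n$ such that $g_n$ is clear at $x$. The next lemma adapts the grid quorums of [4].

LEMMA 2.1. *Suppose $n(x)$ is finite for every $x$, and let $K=t2^t$. There is a rule under which $x$ uses at most $Kn(x)^\beta$ grids, and any $t$ points with pairwise distances at most $1/(4t)$ share a key.*

*Proof.* For each $\ell\ge0$, place the first $2^{\ell t}$ grids of the sequence at the leaves of a complete $2^\ell$-ary tree of depth $t$. The *value* of a node at $x$ is the largest clearance at $x$ of a leaf below it. At each internal node, $x$ marks the edge to one child of largest value. It uses every leaf whose path from the root contains a marked edge. There are at most $t2^{\ell(t-1)}$ such leaves.

The point $x$ does this for $\ell=0,\dots,\ell(x)$, where $\ell(x)$ is the least $\ell$ with $2^{\ell t}\ge n(x)$. Since $2^{\ell(x)}\le2n(x)^{1/t}$, it uses at most $2t\,2^{\ell(x)(t-1)}\le Kn(x)^\beta$ grids.

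Let $x_1,\dots,x_t$ have pairwise distances at most $\rho=1/(4t)$, numbered so that $\ell(x_1)$ is smallest. All of them use tree $\ell(x_1)$, whose root has value $1$ at $x_1$. Walk down this tree, taking at step $a$ the edge marked by $x_a$. By (G2), the node reached at step $a$ has value at least $1-2\rho(a-1)$ at $x_a$. The final leaf $g$ is used by all $t$ points and satisfies $f_g(x_t)>2\rho$. Now apply (G3). □

We will run many copies of this rule, and need them to be cheap on average.

LEMMA 2.2. *If $N\ge2d$, there are $d$ sequences of grids whose functions $n_1,\dots,n_d$ satisfy $\sum_s n_s(x)\le7d$ for every $x$.*

This lemma and Lemmas 2.4 and 2.5 are proved in the appendix.

### 2.2 Selectors

Fix an integer $m\ge2$. Let $S$ be a set of $Q^t$ *slots*, and let $\Omega=S\times[m]$ be the set of *positions*. A *state* is a vector $u\in[0,1]^\Omega$ with
$$\sum_{i=1}^m u_{s,i}^t=1\qquad\text{for every slot }s.$$
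Later, positions will stand for grids and the state will record which grids are usable.

If $t$ points independently took each position $e$ with probability $u_e/Q$, they would have exactly one common position in expectation. A selector uses almost the same probabilities, but guarantees a common position whenever the points play different *roles*. An *outcome* of a random set is a value it takes with positive probability.

DEFINITION 2.3. *A selector with $C\ge0$ roles, order $Q$, slack $\epsilon\in(0,1]$ and tolerance $\delta>0$ assigns a random set $X_j(u)\subseteq\Omega$ to each role $j\in[C]$ and state $u$, subject to two conditions.*

**(S1)** *For all $j,u,e$, we have $\Pr[e\in X_j(u)]\le(u_e+\epsilon)/Q$.*

**(S2)** *Let $r=\min(C,t)$. Let $j_1,\dots,j_r$ be distinct roles, let $v_1,\dots,v_r$ be states within distance $\delta$ of a state $u$, and let $A_a$ be an outcome of $X_{j_a}(v_a)$. Then*
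$$\sum_{e\in A_1\cap\dots\cap A_r,\ u_e>\delta}\Big(\frac{u_e+\epsilon}{Q}\Big)^{t-r}\ \ge\ 1.\tag{2.1}$$

An empty intersection means $\Omega$. When $C\ge t$, condition (S2) says that the $t$ sets share a position $e$ with $u_e>\delta$.

In every selector, (2.1) also holds with $r=\min(C,t-1)$. This needs proof only when $C\ge t$. In that case choose a role $j$ different from $j_1,\dots,j_{t-1}$. By (S2), every outcome of $X_j(u)$ meets $\{e\in A_1\cap\dots\cap A_{t-1}:u_e>\delta\}$. Taking expectations and applying (S1) gives (2.1).

We will add roles one at a time. A new role has to meet everything the old roles might choose at nearby states, so we first reduce each old role to a bounded number of stable choices.

LEMMA 2.4. *Given a selector, there are an integer $D\ge1$, a number $\eta>0$, and sets $A^-_{j,\sigma}(u),A^+_{j,\sigma}(u)\subseteq\Omega$, for each role $j$, each $\sigma\in[D]$ and each state $u$, such that:*

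*(a) $A^-_{j,\sigma}(u)$ is an outcome of $X_j(v)$ for some state $v$ within $\delta$ of $u$;*

*(b) $A^-_{j,\sigma}(u)\subseteq A^+_{j,\sigma}(u')$ whenever $\|u-u'\|\le\eta$;*

*(c) for uniformly random $\sigma$, we have $\Pr[e\in A^+_{j,\sigma}(u)]\le(u_e+4\epsilon)/Q$.*

The second tool is a standard consequence of the nibble method. It rounds a fractional hitting set with almost no loss.

LEMMA 2.5. *For every integer $R$ and every $\epsilon>0$ there is $\zeta>0$ with the following property. Let $(E_\tau)$ be a finite family of subsets of a finite set with positive weights $w$. Suppose that each element belongs to $E_\tau$ for at most $R$ indices $\tau$, that $w(E_\tau)\ge1$ for all $\tau$, and that $w(E_\tau\cap E_{\tau'})\le\zeta$ for $\tau\ne\tau'$. Then there is a random set $X$ that always meets every $E_\tau$ and satisfies $\Pr[\kappa\in X]\le(1+\epsilon)w_\kappa$ for every element $\kappa$.*

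The next lemma is the main step. We arrange many copies of a selector in a finite affine space. This keeps the parameter $R$ of Lemma 2.5 bounded while the overlaps tend to zero.

LEMMA 2.6. *Suppose there is a selector with $C$ roles, order $Q$, slack $\epsilon\le1/4$ and tolerance $\delta$. Then there is $\delta'>0$ such that, for every sufficiently large prime $q$, there is a selector with $C+1$ roles, order $qQ$, slack $4\epsilon$ and tolerance $\delta'$.*

*Proof.* Take $D$, $\eta$ and $A^\pm$ from Lemma 2.4, and put $\delta'=\frac12\min(\eta,\delta,\epsilon)$. None of these depends on $q$. The new slots are $\mathbb F_q^t\times S$. Thus a new position is a pair $\kappa=(P,e)$ with $P\in\mathbb F_q^t$ and $e\in\Omega$, and a new state $u$ is a family $(u_P)$ of old states.

For $q\ge CD$, choose distinct elements $z_{j,\sigma}\in\mathbb F_q$. A *card* is a triple $(j,\sigma,b)\in[C]\times[D]\times\mathbb F_q$. Its hyperplane is
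$$H_{j,\sigma,b}=\{P:\ P_1+P_2z_{j,\sigma}+\dots+P_tz_{j,\sigma}^{t-1}=b\}.$$
By the Vandermonde determinant, any $r\le t$ hyperplanes with distinct pairs $(j,\sigma)$ have exactly $q^{t-r}$ common points.

**The old roles.** Role $j\le C$ draws $(\sigma,b)$ uniformly and takes
$$X'_j(u)=\{(P,e):\ P\in H_{j,\sigma,b},\ e\in A^+_{j,\sigma}(u_P)\}.\tag{2.2}$$
Given $\sigma$, a fixed $P$ lies on the hyperplane with probability $1/q$. So (S1) follows from Lemma 2.4(c).

Suppose $t$ distinct old roles act at states within $\delta'$ of $u$. Their hyperplanes meet in a point $P$. By Lemma 2.4(b), their outcomes contain the respective sets $\{P\}\times A^-_{j,\sigma}(u_P)$. By Lemma 2.4(a) and the old (S2), these share a position $\kappa$ with $u_\kappa>\delta\ge\delta'$. This proves every instance of (S2) that does not involve the new role.

**The new role.** Fix a new state $u$. Put $r=\min(C,t-1)$ and $w_\kappa=(u_\kappa+\epsilon)/(qQ)$, so that $0<w_\kappa\le2/q$.

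A *hand* $\tau$ is a set of $r$ cards with distinct roles. Let $E_\tau$ consist of the positions $(P,e)$ such that $u_{P,e}>\delta$ and
$$P\in H_{j,\sigma,b},\quad e\in A^-_{j,\sigma}(u_P)\qquad\text{for every }(j,\sigma,b)\in\tau.$$
Apply (2.1), with this $r$, at each of the $q^{t-r}$ points common to the hyperplanes of $\tau$. Each point contributes at least $q^{-(t-r)}$, so
$$\sum_{\kappa\in E_\tau}w_\kappa^{t-r}\ge1.\tag{2.3}$$

We will construct a random set $X=X'_{C+1}(u)$ such that $\Pr[\kappa\in X]\le(u_\kappa+4\epsilon)/(qQ)$ and every outcome satisfies
$$\sum_{\kappa\in X\cap E_\tau}\big((1+\epsilon/2)w_\kappa\big)^{t-r-1}\ge1\qquad\text{for every hand }\tau.\tag{2.4}$$
In both cases below, the required size of $q$ is independent of $u$.

*Case 1: $r<t-1$.* Include each $\kappa$ independently with probability $w_\kappa$. The sum $\sum_{\kappa\in X\cap E_\tau}w_\kappa^{t-r-1}$ has independent terms in $[0,2/q]$, and its mean is at least $1$ by (2.3). Since $1/(1+\epsilon/2)\le1-\epsilon/3$, the Chernoff bound shows that (2.4) fails for a given hand with probability at most $\exp(-\epsilon^2q/36)$.

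There are $O(q^r)$ hands, so for large $q$ the probability of any failure is at most $\epsilon/(qQ)$. On failure, replace $X$ by the set of all positions, which satisfies (2.4) by (2.3). Now $\Pr[\kappa\in X]\le(u_\kappa+2\epsilon)/(qQ)$.

*Case 2: $r=t-1$.* Here (2.3) says that $w(E_\tau)\ge1$, and (2.4) asks that $X$ meet every $E_\tau$. A point $P$ lies on the hyperplanes of only $CD$ cards, so a position belongs to $E_\tau$ for at most $R=(CD)^{t-1}$ hands.

Two distinct hands together contain at least $t$ cards. If two of these cards have the same $(j,\sigma)$, their hyperplanes are disjoint. Otherwise the hyperplanes have at most one common point. In either case $w(E_\tau\cap E_{\tau'})\le2|\Omega|/q$. For large $q$, Lemma 2.5 supplies $X$ with $\Pr[\kappa\in X]\le(1+\epsilon)w_\kappa\le(u_\kappa+3\epsilon)/(qQ)$.

**Checking (S2) for the new role.** Note that $r+1=\min(C+1,t)$. Suppose the new role acts at $u$ and $r$ distinct old roles act at $v_1,\dots,v_r$, with all these states within $\delta'$ of a state $\bar u$. The cards behind the old outcomes form a hand $\tau$. Since $\|u-v_a\|\le\eta$, Lemma 2.4(b) shows that each old outcome contains the set $E_\tau$ defined at $u$.

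For $\kappa\in E_\tau$ we have $\bar u_\kappa>\delta-\delta'\ge\delta'$ and
$$\frac{\bar u_\kappa+4\epsilon}{qQ}\ge\frac{u_\kappa+2\epsilon}{qQ}\ge(1+\epsilon/2)w_\kappa.$$
So (2.4) implies (S2). □

PROPERTY 2.7. *For all $m\ge2$, $C\ge t$ and $\epsilon\in(0,1]$, there are $Q_0$ and $\delta>0$ such that, for every sufficiently large prime $q$, there is a selector with $C$ roles, order $qQ_0$, slack $\epsilon$ and tolerance $\delta$. All its roles have the form (2.2), with sets $A^+$ that do not depend on $q$.*

*Proof.* Start with no roles, order $1$, slack $\epsilon_0=\epsilon/4^{C+1}$ and tolerance $\delta_0=\epsilon_0/m$. Since $m\delta_0^t<\epsilon_0^t\le1$, every state has a coordinate above $\delta_0$, and
$$\sum_{e:\,u_e>\delta_0}(u_e+\epsilon_0)^t\ge1-m\delta_0^t+\epsilon_0^t\ge1.$$
So this is a selector. Apply Lemma 2.6 $C$ times with fixed primes, and once more with the prime $q$. Then discard the last role, which preserves (S2) because $C\ge t$. □

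### 2.3 The hash

We now prove Theorem 1.2(b). Let $\alpha\in(0,1/2]$, $m\ge2$ and $C\ge t$ be constants, to be chosen at the end, and apply Property 2.7 with $\epsilon=1/m$. For large $d$, Bertrand's postulate gives a selector of order $Q=qQ_0$ whose number of slots $M=Q^t$ satisfies
$$\alpha d/2^t\le M\le\alpha d.$$

Take $N=md$ grids. Give each position $(s,i)$ with $i<m$ a grid $g(s,i)$, all of these being distinct. From Lemma 2.2, give a separate sequence to each slot $s$ and to each $(t-1)$-element set $J\subseteq[C]$. There are enough sequences when $d$ is large. Write $n_s$ and $n_J$ for their functions.

**The state of a point.** Put $F_{s,0}=0$, $F_{s,m}=1$, and $F_{s,i}=\max_{i'\le i}f_{g(s,i')}(x)$ for $0<i<m$. Then
$$u_{s,i}(x)=(F_{s,i}-F_{s,i-1})^{1/t}$$
defines a state. By (G2) and the definition of $F$,
$$\|u(x)-u(y)\|\le(4\|x-y\|)^{1/t},\qquad f_{g(s,i)}(x)\ge u_{s,i}(x)^t\quad(i<m).\tag{2.5}$$

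If $u_{s,i}(x)>0$, then none of $g(s,1),\dots,g(s,i-1)$ is clear at $x$. By (G1), therefore, $u(x)$ has at most $M+d$ nonzero coordinates, and $u_{s,m}(x)>0$ for at most $d/(m-1)$ slots.

**The keys of a point.** The point $x$ chooses a role $j$ and an outcome $A$ of $X_j(u(x))$ that minimize
$$|A|+K\sum_{s:\,(s,m)\in A}n_s(x)^\beta+K\sum_{J\ni j}n_J(x)^\beta,\tag{2.6}$$
breaking ties in a fixed way. It then

1. uses $g(s,i)$ for each $(s,i)\in A$ with $i<m$;
2. runs the tree rule on sequence $s$ for each $(s,m)\in A$;
3. runs the tree rule on sequence $J$ for each $J\ni j$.

By Lemma 2.1, the number of keys is at most (2.6).

**Accuracy.** Let $x_1,\dots,x_t$ have pairwise distances at most $\rho=\min(\delta^t/4,\,1/(4t))$. If two of them choose the same role, then some $J$ contains all their roles, and step 3 gives a common key.

Otherwise their roles are distinct, and by (2.5) their states are within $\delta$ of $u(x_1)$. By (S2), their sets share a position $(s,i)$ with $u_{s,i}(x_1)>\delta$. If $i=m$, step 2 gives a common key. If $i<m$, then $f_{g(s,i)}(x_1)>\delta^t>2\rho$, so step 1 gives one by (G3).

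The factor is $md/\rho$, and neither $m$ nor $\rho$ depends on $d$.

**The number of keys.** The minimum of (2.6) is at most its expectation when $j$ is uniform and $A=X_j(u(x))$. We bound the three terms using (S1) and Hölder's inequality.

Since $\sum_e u_e^t=M=Q^t$ and $\epsilon m=1$, the first term has expectation at most
$$\frac{(M+d)^\beta M^{1/t}+\epsilon mM}{Q}=(M+d)^\beta+M^\beta\le\big((1+\alpha)^\beta+\alpha^\beta\big)d^\beta.$$
By Lemma 2.2 and the triangle inequality in $\ell_t$, the second has expectation at most
$$\frac KQ\Big(\sum_s(u_{s,m}+\epsilon)^t\Big)^{1/t}(7d)^\beta\le K\Big(\frac{2}{(\alpha(m-1))^{1/t}}+\frac1m\Big)(7d)^\beta.$$
The third has expectation
$$K\,\frac{t-1}{C}\sum_Jn_J^\beta\le K\,\frac tC\,(C^{t-1})^{1/t}(7d)^\beta=KtC^{-1/t}(7d)^\beta.$$

Choose $\alpha$ so that the first bound is at most $(1+\gamma/3)d^\beta$. Then choose $m$ and $C$ so that each of the other two is at most $(\gamma/3)d^\beta$. This proves Theorem 1.2(b). □

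### 2.4 Time and space complexities

Fix $t$ and $\gamma$, and count arithmetic operations, floors and roots at unit cost. The hash is described by a table of constant size for the sets $A^+$, together with the first $O(d)$ entries of each sequence. Random sequences work for all points at once with probability at least $1-(3/4)^d$, as the proof of Lemma 2.2 shows.

Each coordinate of $x$ affects at most one clearance. So the clearances, the state, and the numbers $n_s$ and $n_J$ take time $O(d)$ in total. Each of the $q^t=O(d)$ points $P$ lies on a bounded number of the hyperplanes in (2.2), so (2.6) can be evaluated for all cards in time $O(d)$. The trees have total size $O(\sum n_s+\sum n_J)=O(d)$.

Thus a point finds its grids in time $O(d)$, and writes out its keys in full in time $O(d^{2-1/t})$. For $t=2$, a query with exact key comparisons takes expected time $O(d^{3/2})$, against $O(d^2)$ in [13]. The constants come from iterating Lemma 2.6, and we make no claim that they are practical.

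### 2.5 A version with one key per table

*Proof of Theorem 1.3.* Let $a=\lceil\sqrt d\,\rceil$, and let $L=2^r$ satisfy $8a\le L<16a$. Index the tables by $\mathbb F_2^r$. Choose $a$ distinct nonzero vectors of $\mathbb F_2^r$, called *rows*, and for a row $v$ put $T_v=\{\ell:\langle v,\ell\rangle=1\}$. Distinct rows satisfy $|T_{v'}\setminus T_v|=L/4\ge2a$. Take $N=aL$ grids, and label them $g(v,\ell)$ by a row and a table.

A point $x$ uses one grid in each table, chosen as follows.

1. It picks a *home row* $v$ in which at most $a$ grids are not clear. One exists by (G1), since $d\le a^2$. In each table $\ell\in T_v$ it uses $g(v,\ell)$.
2. It goes through the other rows $v'$ in which at most $a$ grids have clearance below $1/2$. For each, it picks an unfilled table $\ell\in T_{v'}\setminus T_v$ with $f_{g(v',\ell)}(x)\ge1/2$, and uses $g(v',\ell)$ there. Of the at least $2a$ candidates, at most $a$ have low clearance and fewer than $a$ are already filled, so such a table exists.
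3. It uses grid $1$ in the remaining tables.

Let $\|x-y\|\le1/5$. If the two points have the same home row $v$, then some $g(v,\ell)$ with $\ell\in T_v$ is clear at $x$, and by (G3) they have the same key in table $\ell$.

Otherwise let $v'$ be the home row of $y$. By (G2), at most $a$ of its grids have clearance below $1/2$ at $x$. So $x$ picks a table $\ell\in T_{v'}$ for this row in step 2. Both points use $g(v',\ell)$ in that table, and their keys agree by (G3).

The level sets of the key in each table form a partition. After rescaling, the parts have diameter at most $5N<80a^2$. The lower bound follows from Theorem 1.2(a), since $L$ such partitions give a $2$-wise hash with $L$ keys. □

## 3 The lower bound

We use Lebesgue's covering theorem [6, Theorem IV 2]: *if a cube in $\mathbb R^d$ is covered by finitely many closed sets, none of which meets two opposite faces, then some point lies in at least $d+1$ of the sets.* We apply it to the regions where individual keys are popular. For $t=2$, the counting step is the argument behind the load bound for quorum systems [12].

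*Proof of Theorem 1.2(a).* Let $h$ be a $t$-wise hash with $k$ keys and factor $c$. For $x\in\mathbb R^d$, draw a point $z\in\frac12\mathbb Z^d$ with probability proportional to $\max(0,\frac12-\|x-z\|)$. For each key $\kappa$, let $p_\kappa(x)=\Pr[\kappa\in h(z)]$. These functions are continuous, and $\sum_\kappa p_\kappa(x)\le k$.

Any $t$ independent draws have pairwise distances less than $1$, so they share a key. Hence
$$1\le\sum_\kappa p_\kappa(x)^t\le k\max_\kappa p_\kappa(x)^{t-1}.$$
Put $\theta=k^{-1/(t-1)}$. The closed sets $B_\kappa=\{x:p_\kappa(x)\ge\theta\}$ therefore cover $\mathbb R^d$. Each has diameter at most $c+1$, and a point lies in at most $k/\theta=k^{t/(t-1)}$ of them.

Only finitely many of these sets meet a given cube of side $c+2$, and none meets two opposite faces. Lebesgue's theorem gives $k^{t/(t-1)}\ge d+1$. □

## 4 Future work

We have not determined the best approximation factor available with $(1+\gamma)\sqrt d$ keys. In particular, we do not know whether Neylon's Euclidean factor $O(d)$ can be kept at this number of keys. An algebraic selector might also give a reasonable bound on the $o(1)$ term in Theorem 1.2.

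The hash of §2.3 does not divide its keys among tables, and Theorem 1.3 leaves a constant gap. We expect that the gap can be closed.

CONJECTURE 4.1. *There are $(1+o(1))\sqrt d$ partitions of $\mathbb R^d$ into uniformly bounded sets such that any two points at distance at most $1$ lie in the same part of one of them.*

## A Appendix

**Proof of Lemma 2.2.** Draw all entries independently and uniformly from the first $2d$ grids. Fix a set $B$ of at most $d$ of these grids, and let $n_s(B)$ be the index of the first entry of sequence $s$ outside $B$. The $n_s(B)$ are independent geometric variables with success probability at least $1/2$, so $\mathbb E(3/2)^{n_s(B)}\le3$. By Markov's inequality,
$$\Pr\Big[\sum_s n_s(B)>7d\Big]\le3^d(2/3)^{7d}.$$
There are at most $4^d$ sets $B$, and $12(2/3)^7<3/4$. So with probability at least $1-(3/4)^d$, the sum is at most $7d$ for every $B$. By (G1), this covers every point $x$. □

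**Proof of Lemma 2.4.** We use shifted grids again, now in the space of states. Put
$$\theta=\min(\delta,\epsilon),\qquad G=\lceil|\Omega|Q/\epsilon\rceil,\qquad\eta=\theta/(3G).$$
For each $g\in[G]$, partition $\mathbb R^\Omega$ into half-open cubes of side $\theta$, shifted by $(g\theta/G)\vec1$. Call $g$ *safe* for $u$ if every coordinate of $u$ is at distance more than $\eta$ from $g\theta/G+\theta\mathbb Z$. Each coordinate rules out at most one shift, so at most a fraction $\epsilon/Q$ of the shifts are unsafe.

Only finitely many of the cubes contain a state. Fix a representative state $v$ in each of them. By (S1) and rational approximation, there is an integer $W$ such that, for every role $j$ and representative $v$, we can list $W$ outcomes of $X_j(v)$, with repetitions, in which each position $e$ has frequency at most $(v_e+2\epsilon)/Q$.

Let $D=GW$, and identify $\sigma$ with a pair $(g,i)\in[G]\times[W]$. Define $A^-_{j,\sigma}(u)$ to be the $i$th listed outcome of $X_j(v)$, where $v$ represents the cube containing $u$ under shift $g$. Define $A^+_{j,\sigma}(u)$ to be $A^-_{j,\sigma}(u)$ if $g$ is safe for $u$, and $\Omega$ otherwise.

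Part (a) holds because $\|u-v\|\le\theta\le\delta$. Part (b) is trivial if $g$ is unsafe for $u'$. If it is safe, then $u$ and $u'$ lie in the same cube and the two sets are equal. For (c), we have $v_e\le u_e+\epsilon$, so safe shifts contribute at most $(u_e+3\epsilon)/Q$. Unsafe shifts contribute at most $\epsilon/Q$. □

**Proof of Lemma 2.5.** We use the theorem of Pippenger and Spencer [15] in the form due to Kahn [8]; see also [9, Theorem 2.4].

*For every $R'$ and $\xi>0$ there is $\zeta'>0$ with the following property. Suppose a hypergraph has edges of size at most $R'$, each vertex lies in at most $\Delta$ edges, and each pair of vertices lies in at most $\zeta'\Delta$ edges. Then its edges can be colored with at most $(1+\xi)\Delta$ colors so that edges of the same color are disjoint.*

Choose $\xi\in(0,1)$ with $(1+\xi)(1+R\xi)\le1+\epsilon$. Take $\zeta'$ for $R'=R+1$, and put $\zeta=\zeta'/2$. Given the weights, choose an integer $\Delta\ge1/\zeta'$ so large that $\lceil\Delta w_\kappa\rceil\le(1+\xi)\Delta w_\kappa$ for every $\kappa$. Replace each element $\kappa$ by $\lceil\Delta w_\kappa\rceil$ clones. Since $w(E_\tau)\ge1$, each index $\tau$ can select exactly $\Delta$ clones of elements of $E_\tau$.

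Form a hypergraph with one edge per clone. This edge consists of the indices that selected the clone, together with one private vertex. Edges have size at most $R+1$, each index lies in exactly $\Delta$ edges, and each pair of vertices lies in at most $\max(1,2\zeta\Delta)=\zeta'\Delta$ edges. So the edges can be properly colored from a set of $\chi=\lfloor(1+\xi)\Delta\rfloor$ colors.

Take all clones of a uniformly random color. An index $\tau$ is missed with probability $1-\Delta/\chi\le\xi$. For each missed index, add one of its $\Delta$ selected clones uniformly at random. A given clone is then taken with probability at most $(1+R\xi)/\Delta$.

Let $X$ be the set of elements with a clone taken. It meets every $E_\tau$, and
$$\Pr[\kappa\in X]\le\lceil\Delta w_\kappa\rceil\,\frac{1+R\xi}{\Delta}\le(1+\epsilon)w_\kappa.\qquad\square$$
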